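# Optimal Matrix–Vector Complexity for Non-Convex Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with the data matrix are needed to reach an $\varepsilon$-stationary point of a linear learning problem with a smooth, possibly non-convex loss and a difference of convex (DC) regularizer. The standard guarantee for proximal methods is $O(\varepsilon^{-2})$. We give a deterministic algorithm that needs $O(\varepsilon^{-4/3})$ products for any loss with a Lipschitz derivative, $O(\varepsilon^{-5/4})$ if the second derivative is also Lipschitz, and $O(\varepsilon^{-1})$ for least squares. These bounds do not depend on the dimension, the number of examples or the form of the regularizer. We then prove that the three exponents are optimal among deterministic algorithms, loss by loss. In particular, the exponent of DC-regularized logistic regression, supervised or transductive, is exactly $5/4$.

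## I. Introduction

Sparse linear models are a standard tool for learning from many examples in high dimension. Non-convex penalties such as SCAD [2] and the capped-$\ell_1$ [3] reduce the bias of the Lasso, and non-convex losses bring robustness or make use of unlabeled data. The usual batch solvers for these problems read the data only by multiplying the data matrix, or its transpose, by a vector. On large datasets these products dominate the cost.

Rakotomamonjy, Flamary and Gasso [1] extended the proximal Newton method to DC losses and DC regularizers. On sparse logistic regression, they observed that a limited-memory metric makes their algorithm faster than the proximal gradient method GIST [4]. They also introduced sparse transductive logistic regression, where both terms are non-convex. Their analysis concerns limit points, and it leaves open the question behind their experiments: how much can be saved by reusing what earlier passes have revealed about the data?

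To our knowledge, no dimension-free bound better than $O(\varepsilon^{-2})$ was known for these problems. Indeed, for a black-box loss and a non-smooth regularizer, $\varepsilon^{-2}$ is a barrier even under higher-order smoothness [8].

We show that linear models escape this barrier, and we identify the optimal exponent.

| Loss | Examples | Number of products |
|---|---|---|
| quadratic | least squares | $\varepsilon^{-1}$ |
| non-quadratic, Lipschitz second derivative | logistic, sigmoid, transductive loss of [1] | $\varepsilon^{-5/4}$ |
| jump in the second derivative | squared hinge, Huber | $\varepsilon^{-4/3}$ |

A single algorithm attains the three rates, without logarithmic factors and without knowing which case it faces. It keeps the loss and the regularizer exact and learns a low-rank approximation of the data. All three counts are below the $\varepsilon^{-3/2}$ full Hessians used by the cubic Newton method [6], [7]. The lower bounds match up to a factor $\varepsilon^{o(1)}$. They hold for each fixed loss, for a worst-case DC regularizer given to the algorithm in advance, and for all deterministic algorithms.

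Section II presents the problem, the algorithm and related works. Section III contains the analysis. Section IV applies it to the two problems of [1], and Section V concludes. The lower bound is proved in the appendix.

## II. Proximal subspace algorithm

We consider the problem
$$
\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f(x)=\frac1N\sum_{i=1}^N\varphi_i(a_i^\top x),
\tag{1}
$$
under the following assumptions. The examples satisfy $\|a_i\|\le1$. Each loss $\varphi_i$ has an $L$-Lipschitz derivative and need not be convex. We denote by $\rho$ a common Lipschitz constant of the $\varphi_i''$, with $\rho=\infty$ if there is none.

The regularizer $h$ is proper, lower semi-continuous and bounded below. It is called DC if $h=h_1-h_2$, with $h_1$ closed convex and $h_2$ finite convex. The starting point satisfies $F(x_0)-\inf F\le\Delta$.

We equip $\mathbb R^N$ with the inner product $\langle y,w\rangle=\frac1N\sum_iy_iw_i$ and its norm, and we set $\|w\|_1=\frac1N\sum_i|w_i|$. The data operator and its adjoint are
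$$
Ax=(a_i^\top x)_i,\qquad A^*w=\frac1N\sum_iw_ia_i .
$$
With $\|\cdot\|_F$ the Hilbert–Schmidt norm, we have
$$
\|A\|_F\le1,\qquad\|Ax\|_\infty\le\|x\|,\qquad\|A^*w\|\le\|w\|_1\le\|w\|.
\tag{2}
$$
Write $\Phi(y)=\frac1N\sum_i\varphi_i(y_i)$ and $\varphi'(y)=(\varphi_i'(y_i))_i$. Then $f(x)=\Phi(Ax)$ and $\nabla f(x)=A^*\varphi'(Ax)$.

An algorithm knows $h$ and the losses. It accesses the data through *products*, that is, evaluations of $Ax$ or $A^*w$. A value of $f$, a gradient or a Hessian–vector product costs at most three products.

### A. Optimization scheme

The algorithm maintains an iterate $x$, a radius $r$ and a subspace $W\subset\mathbb R^N$ such that
$$
Ax\in W,\qquad\varphi'(Ax)\in W.
\tag{3}
$$
Let $P$ be the orthogonal projection onto $W$. In place of a quadratic approximation of $f$, we use the model
$$
\tilde f(z)=\Phi(PAz),\qquad\nabla\tilde f(z)=A^*P\varphi'(PAz).
$$
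Both $\nabla f$ and $\nabla\tilde f$ are $L$-Lipschitz. By (3), $f$ and $\tilde f$ have the same value and gradient at $x$.

Starting from $z_0=x$, we take proximal steps on the model:
$$
z_{j+1}\in\arg\min_z\ \nabla\tilde f(z_j)^\top(z-z_j)+L\|z-z_j\|^2+h(z).
\tag{4}
$$
Let $d_j=z_{j+1}-z_j$. We stop at the first $j$ such that $\|d_j\|\le\varepsilon/(4L)$ or $\sum_{i\le j}\|d_i\|>r$, and we set $z=z_j$ and $z^+=z_{j+1}$. Note that $\|z-x\|\le r$. The model is then tested against the data:
$$
\|\nabla f(z)-\nabla\tilde f(z)\|\le\frac{\varepsilon}{32}
\qquad\text{and}\qquad
f(z)-\tilde f(z)\le\frac{\varepsilon r}{32}.
\tag{5}
$$

**Algorithm 1: proximal subspace algorithm**

1. Set $x=x_0$, $r=\varepsilon/L$ and $W=\operatorname{span}\{Ax,\varphi'(Ax)\}$.
2. Compute $z$ and $z^+$ by (4).
3. *Rejection.* If (5) fails, add $Az$ and $\varphi'(PAz)$ to $W$, halve $r$, and go to 2.
4. *Termination.* If $\|z^+-z\|\le\varepsilon/(4L)$, return $z^+$.
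5. *Acceptance.* Set $x=z^+$, add $Ax$ and $\varphi'(Ax)$ to $W$, double $r$, and go to 2.

### B. Implementation

We store an orthonormal basis $(w_k)$ of $W$ and the vectors $A^*w_k$. Since $PAz=\sum_k\big((A^*w_k)^\top z\big)w_k$, the steps (4) use no product. The test costs two products and each new basis vector costs one. Counting the computation of $Az^+$, an iteration costs at most five. Neither $\Delta$ nor $\rho$ is needed.

Step (4) has a closed form for the usual non-convex penalties [4]. For a general DC regularizer one may instead linearize $h_2$ at $z_j$, as in [1], which makes (4) convex. We call this the *linearized variant*.

### C. Related works

The table below lists the dimension-free bounds that we know to apply to Problem (1), counted in products.

| Approach | Regularizer | Highest Lipschitz derivative | Products |
|---|---|---|---|
| proximal gradient, GIST [4], [5] | non-convex | first | $O(\varepsilon^{-2})$ |
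| accelerated gradient [9] | none | second | $O(\varepsilon^{-7/4})$ |
| adaptive subspace search [10] | none | second | $\tilde O(\varepsilon^{-5/3})$ |
| proximal point Newton [11] | none | third | $\tilde O(\varepsilon^{-5/3})$ |
| Algorithm 1 | non-convex | first | $O(\varepsilon^{-4/3})$ |
| Algorithm 1 | non-convex | second | $O(\varepsilon^{-5/4})$ |

Our bounds are thus an improvement even when $h=0$. Recent methods that reuse curvature need $\tilde O(d+d^{1/3}\varepsilon^{-3/2})$ gradients [12], [13], but in our setting $d$ products already reveal all of $A$. These earlier methods apply to black-box losses, whereas ours uses the structure of (1). Methods that sample single examples are measured in a different unit, and we do not compare running times with them.

The closest idea is due to Karmarkar, O'Carroll and Sidford [14]. They solve matrix games with fewer products by correcting a low-rank model whenever it fails, and they charge each correction to a Frobenius norm. Our bound on $\sum\alpha^2$ in Lemma 3 is this argument. Kornowski and Shamir [15] prove lower bounds for games in the same oracle model. Liu et al. [10] exploit the bounded trace of the Hessian of a linear model by deflation, and our upper bound for least squares is in that spirit. The exponent $5/4$ comes from a second budget, which follows the curvature of the loss along the iterates.

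Managing a surrogate model with a trust region is classical [16], and proximal inner steps were used for this purpose in [17]. Our lower bound uses a resisting oracle [18] and the idea of hiding a long descent path [19]. Its checkpoints are inspired by pebbling [20].

## III. Analysis

We first show that accepted steps decrease $F$, and then that rejected steps use up a bounded budget. We use the following notion of stationarity.

**Definition 1.** A point $x\in\operatorname{dom}h$ is *$\varepsilon$-stationary* if
$$
\liminf_{u\to x}\frac{F(u)-F(x)}{\|u-x\|}\ge-\varepsilon .
$$

For convex $h$, this means $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\varepsilon$. For DC $h$, it implies the approximate form of the condition used in [1], and unlike that condition it does not depend on the decomposition of $h$.

**Lemma 1.** *The point returned by Algorithm 1 is $\varepsilon$-stationary. At an acceptance, the length $\mathcal L=\sum_{i\le j}\|d_i\|$ satisfies $\mathcal L>r$ and $F(z^+)\le F(x)-\varepsilon\mathcal L/16$. Hence*
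$$
\sum_{\text{acceptances}}\mathcal L\le16\Delta/\varepsilon .
\tag{6}
$$

*Proof:* Let $v=\nabla\tilde f(z)+2Ld_j$. Optimality in (4) gives, for all $u$,
$$
h(u)\ge h(z^+)-v^\top(u-z^+)-L\|u-z^+\|^2 .
$$
At termination, $\|\nabla f(z^+)-v\|\le3L\|d_j\|+\varepsilon/32\le\varepsilon$. This proves the first claim.

Comparing $z_{i+1}$ with $z_i$ in (4) gives
$$
\nabla\tilde f(z_i)^\top d_i+L\|d_i\|^2+h(z_{i+1})\le h(z_i).
\tag{7}
$$
We combine (7) with the descent lemma for $\tilde f$ when $i<j$, and for $f$ when $i=j$. Using $\tilde f(x)=f(x)$ and (5), we get
$$
F(z^+)\le F(x)-\frac L2\sum_{i\le j}\|d_i\|^2+\frac{\varepsilon r}{32}+\frac{\varepsilon}{32}\|d_j\|.
$$
At an acceptance, every $\|d_i\|$ exceeds $\varepsilon/(4L)$ and $\mathcal L>r$. The right-hand side is therefore at most $F(x)-\varepsilon\mathcal L/8+\varepsilon\mathcal L/16$. $\square$

Inequality (7) also holds for the linearized variant, since linearizing $h_2$ majorizes $h$. All the counts in Theorem 1 therefore apply to it. Its output satisfies the weaker condition
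$$
\operatorname{dist}\big(0,\nabla f(z^+)+\partial h_1(z^+)-\partial h_2(z)\big)\le\varepsilon,\qquad\|z^+-z\|\le\varepsilon/(4L).
$$

We now turn to rejections. Let $Q$ be the projection onto the orthogonal complement of the old subspace $W$ in the new one. When $\rho<\infty$, let $D=\operatorname{diag}(\varphi_i''(a_i^\top x))$. Define
$$
\alpha=\|QA\|_F,\qquad\beta=\|QDA\|_F .
$$

**Lemma 2.** *At a rejection, $L\alpha>\varepsilon/(64r)$. If $\rho<\infty$, we also have*
$$
\alpha(\beta+L\alpha+\rho r)>\frac{\varepsilon}{64r}.
$$

*Proof:* Let $s=z-x$, $y=Ax$, $y^+=Az$ and $\hat y=Py^+=y+PAs$. The range of $Q$ is spanned by
$$
e=y^+-\hat y\qquad\text{and}\qquad g=(I-P)\varphi'(\hat y).
$$
By (3), $e=QAs$ and $g=Q(\varphi'(\hat y)-\varphi'(y))$. Consequently $\|e\|\le\alpha r$, $\|g\|\le Lr$ and $\|A^*g\|\le\alpha\|g\|$. The two errors in (5) satisfy
$$
\nabla f(z)-\nabla\tilde f(z)=A^*\big(\varphi'(y^+)-\varphi'(\hat y)\big)+A^*g,
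\tag{8}
$$
$$
f(z)-\tilde f(z)\le\langle\varphi'(\hat y),e\rangle+\tfrac L2\|e\|^2=\langle g,e\rangle+\tfrac L2\|e\|^2 .
\tag{9}
$$
As $\alpha\le1$, they are at most $2L\alpha r$ and $2L\alpha r^2$ respectively. The failure of (5) gives the first claim.

Suppose now that $\rho<\infty$. From the decomposition
$$
g=Q\big(\varphi'(\hat y)-\varphi'(y^+)\big)+Q\big(\varphi'(y^+)-\varphi'(y)-DAs\big)+QDAs
$$
and $\|As\|_\infty\le r$, we obtain $\|g\|\le L\alpha r+\rho r^2/2+\beta r$.

Next, write $\varphi'(y^+)-\varphi'(\hat y)=De+\vartheta$, where
$$
|\vartheta_i|\le\rho|e_i|\int_0^1\big|\big((1-t)PAs+tAs\big)_i\big|\,dt .
$$
The Cauchy–Schwarz inequality gives $\|\vartheta\|_1\le\rho r\|e\|$. Moreover $\|A^*De\|=\|(QDA)^*e\|\le\beta\|e\|$. By (2), the first term of (8) has norm at most $\alpha r(\beta+\rho r)$.

The two errors are thus at most $2\alpha r(\beta+L\alpha+\rho r)$ and $2\alpha r^2(\beta+L\alpha+\rho r)$. This gives the second claim. $\square$

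**Lemma 3.** *Summing over rejections, $\sum\alpha^2\le1$. If $\rho<\infty$, then $\sum\beta^2\le L^2+32L\rho\Delta/\varepsilon$.*

*Proof:* The projections $Q$ have mutually orthogonal ranges, so $\sum\alpha^2\le\|A\|_F^2\le1$.

For the second bound, consider $\Psi=\|(I-P)DA\|_F^2$, which always lies in $[0,L^2]$. A rejection leaves $D$ unchanged and lowers $\Psi$ by exactly $\beta^2$. At an acceptance, each entry of $D$ changes by at most $\rho\mathcal L$, and enlarging $W$ cannot increase $\Psi$. Hence $\sqrt\Psi$ grows by at most $\rho\mathcal L$, and $\Psi$ by at most $2L\rho\mathcal L$. We conclude with (6). $\square$

These lemmas give the upper bound.

**Theorem 1.** *Suppose that $T:=L\Delta/\varepsilon^2\ge1$, and let*
$$
K=\min\left\{T^{2/3},\ T^{1/2}\Big(1+\frac{\rho\Delta}{L\varepsilon}\Big)^{1/4}\right\}.
$$
*Algorithm 1 returns an $\varepsilon$-stationary point after $O(K)$ products and $O(T)$ steps (4). The implied constants are absolute.*

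*Proof:* Consider any finite initial part of the run. Put $G=\rho\Delta/(L\varepsilon)$ and $\bar r=\Delta/(\varepsilon K)$, so that $L\bar r/\varepsilon=T/K\ge1$. Let $\nu$ be the number of rejections with $r\le\bar r$. Summing the inequalities of Lemma 2, then using Lemma 3 and Cauchy–Schwarz, we get
$$
\frac{\nu\varepsilon}{64\bar r}\le L\sqrt\nu
\qquad\text{and, if }\rho<\infty,\qquad
\frac{\nu\varepsilon}{64\bar r}\le L\sqrt{1+32G}+L+\rho\bar r\sqrt\nu .
$$
If $K=T^{2/3}$, the first inequality gives $\nu=O(T^2/K^2)=O(K)$. Otherwise $1+G\le T^{2/3}$ and $K^2=T\sqrt{1+G}$, which imply $1+G\le K$. Since $\rho\bar r^2/\varepsilon=GT/K^2\le\sqrt{1+G}$, the second inequality gives
$$
\nu=O\Big(\frac TK\sqrt{1+G}+1+G\Big)=O(K).
$$

By (6), at most $32K$ acceptances have $r>\bar r/2$. The initial radius is at most $\bar r$. Each rejection at a radius $r>\bar r$ can therefore be matched with a distinct earlier acceptance at radius $r/2$. So there are $O(K)$ rejections in total.

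Again by (6), the radius never exceeds $32\Delta/\varepsilon$. Acceptances thus outnumber rejections by at most $\log_2(32T)=O(K)$. The algorithm stops after $O(K)$ iterations, each costing at most five products.

Finally, an iteration takes at most $1+4Lr/\varepsilon$ steps (4). The accepted radii sum to at most $16\Delta/\varepsilon$. The radius increases by $r$ at an acceptance and decreases by $r/2$ at a rejection, so the rejected radii sum to at most $2\varepsilon/L+32\Delta/\varepsilon$. The total number of steps is $O(T)$. $\square$

For fixed $L$ and $\Delta$, the bound is $O(\varepsilon^{-4/3})$ in general, $O(\varepsilon^{-5/4})$ for fixed $\rho<\infty$, and $O(\varepsilon^{-1})$ for $\rho=0$. The number of proximal steps has the same order as for proximal gradient. The price is $O((N+d)K)$ memory and $O((N+d)KT)$ additional arithmetic operations.

The next theorem shows that none of the exponents can be lowered. We say that $\varphi'$ has a *corner* if, at some point, its one-sided derivatives exist and differ.

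**Theorem 2.** *Let all losses equal a fixed non-affine function $\varphi$ with a Lipschitz derivative, and set*
$$
\kappa^\star=\begin{cases}1&\text{if }\varphi\text{ is quadratic,}\\4/3&\text{if }\varphi'\text{ has a corner,}\\5/4&\text{otherwise.}\end{cases}
$$
*For every $0<\kappa<\kappa^\star$ and every sufficiently small $\varepsilon$, there exist $d$, $N$, a DC regularizer $h$ and a point $x_0$ with the following property. For every deterministic algorithm using at most $\varepsilon^{-\kappa}$ products, there are examples with $\|a_i\|\le1$ such that $F(x_0)-\inf F\le1$ and the output is not $\varepsilon$-stationary.*

*Proof:* See the appendix. $\square$

The construction uses the data matrix as a table in which each entry gives the address of the next. The regularizer forces every descent path to read the entries in order. The cost of changing address depends on the loss, and this produces the three exponents.

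## IV. Applications

### A. Sparse logistic regression

Let $g(u)=\log(1+e^{-u})$ and $\varphi_i(u)=g(y_iu)$, with labels $y_i=\pm1$. Then $L=1/4$ and $\rho=1/(6\sqrt3)$. If $h\ge h(0)=0$ and $x_0=0$, we may take $\Delta=\log2$.

Theorem 1 gives $O(\varepsilon^{-5/4})$ products with an absolute constant. This covers the capped-$\ell_1$, SCAD, log and $\ell_p$ penalties, for all values of their parameters. By Theorem 2, no deterministic algorithm has a smaller exponent for all DC regularizers.

### B. Sparse transductive logistic regression

In [1], each unlabeled example receives a multiple of the non-convex loss
$$
\mathcal T(u)=1+\frac{g(u+\tau)-g(u)+g(\tau-u)-g(-u)}{\tau}.
$$
For every $\tau>0$, we have $0\le\mathcal T\le1$, $|\mathcal T''|\le2\sup|g'''|$ and $|\mathcal T'''|\le2\sup|g''''|$. If the multiple is at most one, then $L$, $\rho$ and $\Delta$ are again bounded by absolute constants. Hence $O(\varepsilon^{-5/4})$ products suffice for any number of unlabeled examples.

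The supervised problem is a special case, so the exponent is optimal here too. Thus the non-convexity of the transductive loss does not change the worst-case exponent.

## V. Conclusions

We have determined the deterministic matrix–vector exponent of DC-regularized linear learning for the standard smooth losses. It is $1$ for least squares, $5/4$ for the logistic and transductive losses, and $4/3$ for the squared hinge and Huber losses. Reusing past products therefore gives a polynomial gain over the proximal gradient bound, in any dimension.

The lower bounds concern deterministic algorithms, Definition 1 and a specially built regularizer. We do not know whether randomization, or a particular penalty such as the capped-$\ell_1$, allows smaller exponents. Whether the same rates can be reached with less memory is also open.

## VI. Appendix

We prove Theorem 2. Call its three cases (Q), (C) and (S), in the order stated. Set $\mu=1$, $0$ and $1/5$ respectively, so that $1/\kappa^\star=(3+\mu)/4$.

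It suffices to build examples of norm at most $2$, since rescaling changes $\varepsilon$ only by a constant factor. Expectations are over independent uniform signs, and $\chi_S(\omega)=\prod_{i\in S}\omega_i$.

### A. Two auxiliary lemmas

**Lemma 4.** *Let $k=0$ in case (Q), and fix any $k\ge1$ otherwise. There is $c_\varphi>0$ such that, for each $\eta\in(0,c_\varphi]$, one can choose $b$ and $\theta\ge0$ for which*
$$
\gamma:=\mathbb E\big[\omega_0\omega_1\cdots\omega_k\,\varphi'\big(b+\theta(\omega_1+\dots+\omega_k)+\eta\omega_0\big)\big]
$$
*satisfies $|\gamma|\ge c_\varphi\eta$. One can take $\theta=0$ in case (Q), $\theta=\eta$ in case (C), and $\theta$ independent of $\eta$ in case (S).*

*Proof:* In case (Q), $\gamma=\varphi''\eta$.

In case (C), let $b_0$ be the corner and $d_\pm$ the one-sided derivatives. Then
$$
\varphi'(b_0+\eta u)=\varphi'(b_0)+\eta d_-u+\eta(d_+-d_-)u_++o(\eta).
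$$
Take $b=b_0-k\eta$ and $u=\sum_{i=0}^k\omega_i-k$. The affine terms contribute nothing to $\gamma$, and $u_+$ vanishes unless all signs are positive. Thus $\gamma=2^{-k-1}(d_+-d_-)\eta+o(\eta)$.

In case (S), let $\Gamma_\theta(b)=\mathbb E[\omega_1\cdots\omega_k\,\varphi'(b+\theta\sum_{i\ge1}\omega_i)]$. This is a multiple of a $k$-th finite difference of $\varphi'$. If it were constant in $b$ for every $\theta$, then $\varphi'$ would be a polynomial. Being Lipschitz, it would be affine, which is excluded. So some $\Gamma_\theta$ is a non-constant Lipschitz function, and it has a non-zero derivative at some $b$. It remains to note that $\gamma=\frac12(\Gamma_\theta(b+\eta)-\Gamma_\theta(b-\eta))$. $\square$

**Lemma 5.** *Let $V$ be a space of functions on $\{\pm1\}^q$ of dimension at most $D$, and let $0<\xi<1$. If $\binom qk\ge32D^3\xi^{-3}$, there are a set $S$ of size $k$ and a function $v\perp V$ such that $|v|\le1$ and $\mathbb E|v-\chi_S|\le\xi$.*

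*Proof:* By Auerbach's lemma, $V$ has a basis $(z_i)$ with $\mathbb E|z_i|=1$ in which the coefficients of any $z\in V$ are at most $\mathbb E|z|$ in absolute value. The event $E=\{\sum_i|z_i|\le2D/\xi\}$ has probability at least $1-\xi/2$. Bessel's inequality gives
$$
\sum_S\sum_i\big(\mathbb E[z_i\mathbf 1_E\chi_S]\big)^2\le\sum_i\mathbb E[z_i^2\mathbf 1_E]\le2D^2/\xi .
$$
Hence some $S$ of size $k$ satisfies $\sum_i|\mathbb E[z_i\mathbf 1_E\chi_S]|\le\xi/4$. For $z\in V$ with $\mathbb E|z|\le2$, we get
$$
\mathbb E|\chi_S-z|\ge\mathbb E[(\chi_S-z)\chi_S\mathbf 1_E]\ge1-\xi .
$$
This bound is immediate when $\mathbb E|z|>2$. By duality, there is $v\perp V$ with $|v|\le1$ and $\mathbb E[v\chi_S]\ge1-\xi$. Finally, $\mathbb E|v-\chi_S|=1-\mathbb E[v\chi_S]$. $\square$

We also use the following fact, which follows by taking the trace of a projection.

**(F)** Let $V$ be a subspace of dimension at most $D$ of a Euclidean space. Among any $\lceil D\xi^{-2}\rceil$ coordinate vectors, one lies within $\xi$ of its projection onto $V^\perp$.

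### B. Construction of the data

*Parameters.* We fix the following constants, in this order:

- $\zeta=(1/\kappa-1/\kappa^\star)/4$;
- $\delta\in(0,1/10)$ such that $\varrho:=2/(1-5\delta)<2^{1+\zeta}$;
- $k=0$ in case (Q), and $k=\lceil7/\zeta\rceil$ otherwise;
- $\xi>0$ such that $(2+L/c_\varphi)\xi\le\delta/4$.

Let $n=2^{m+1}-1$ be the smallest number of this form that exceeds $\varepsilon^{-\kappa}$. Then
$$
\varepsilon=O\big(n^{-(3+\mu)/4-4\zeta}\big).
\tag{10}
$$
Asymptotic notation refers to $\varepsilon\to0$ and is uniform in the heights $\ell$ below. Set
$$
\ell_0=\lfloor\mu m\rfloor,\qquad q=\lceil n^\zeta\rceil,\qquad J=\lceil2^{\ell_0+2}\xi^{-2}\rceil,\qquad\sigma=(2^{m-\ell_0+1}J)^{-1/2}.
$$
Thus $J=\Theta(n^\mu)$ and $\sigma=\Theta(n^{-1/2})$.

*Tree.* Number the nodes of the complete binary tree of height $m$ from $1$ to $n$ in post-order. Let $\ell(j)$ be the height of node $j$, with leaves at height $0$. We have $\ell(j+1)\le\ell(j)+1$.

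Cut the list of nodes after every node of height at least $\ell_0$, and call the pieces *periods*. There are fewer than $2^{m-\ell_0+1}$ periods, each with fewer than $2^{\ell_0+1}$ nodes.

The *stack* $\mathcal P(i)$ consists of the nodes $j\le i$ that have no parent among $1,\dots,i$. A *register* is a pair formed by a height and a side, left or right, so there are $M=2(m+1)$ registers. Each node uses the register of its height and side, with the root counted as left.

For $i<n$, a node of $\mathcal P(i)$ is a child of $i+1$, or the left sibling of $i+1$ or of one of its ancestors. Hence the nodes of $\mathcal P(i)\cup\{i+1\}$ use distinct registers.

*Variables and examples.* An *address* is a pair $(S,\iota)$ with $S\subset\{1,\dots,q\}$, $|S|=k$ and $1\le\iota\le J$. A *label* $c$ is an address together with one of $\lceil n\xi^{-2}\rceil$ tags. We write $S(c)$ for its set.

The variable $x$ contains a triple $(b_R,t_R,s_R)\in\mathbb R\times\mathbb R^q\times\mathbb R^J$ for each register $R$. It also contains, for each node $j$, a block $X_j$ with one coordinate per label. Examples are indexed by triples $(R,\omega,\omega')$, with $\omega\in\{\pm1\}^q$ and $\omega'\in\{\pm1\}^J$, and
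$$
(Ax)(R,\omega,\omega')=b_R+\frac{\omega^\top t_R}{\sqrt q}+\frac{\omega'^\top s_R}{\sqrt J}+\sigma\sum_{j\text{ uses }R}v_j(\omega,\omega')\,u_j^\top X_j .
\tag{11}
$$
Only the $u_j$ and $v_j$ are hidden. We regard $v_j$ as a vector of $\mathbb R^N$ supported on the examples of its register. It has the form
$$
v_j(\omega,\omega')=\tilde v(\omega)\,p_j^\top\omega',
$$
where $\tilde v$ depends only on the period of $j$. Let $f_0$ be the loss obtained by deleting the last sum in (11). It does not depend on the hidden vectors.

*Resisting oracle.* We let each query contain both a vector $x$ and a vector $w$. After padding with dummy queries, we treat the output as query $n$.

Fix a public label $c_0^\star$ with address $(S,\iota)$. Use $\tilde v=\chi_S$ in the first period, and set $p_1=e_\iota$. On receiving query $j$, the oracle chooses a label $c_j^\star$ and the vectors $v_{j+1}$ and $u_j$ as follows.

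1. If node $j+1$ is in the period of $j$, it keeps $S$ and $\tilde v$. Otherwise it obtains new ones from Lemma 5, with $\tilde v$ orthogonal to all the functions $\omega\mapsto\mathbb E_{\omega'}[w(R,\omega,\omega')\omega'_\iota]$. Here $w$ ranges over the queries received so far, and $R$ and $\iota$ are arbitrary. There are at most $nMJ$ such functions, so the lemma applies for large $n$. In case (Q) there is only one period.

2. It requires $p_{j+1}$ to be orthogonal to the earlier vectors $p$ of its period, and $v_{j+1}$ to be orthogonal to the queries $w$ received since $\tilde v$ was chosen. These are at most $2^{\ell_0+2}$ linear constraints on $p_{j+1}$. By (F), they can be met with $\|p_{j+1}\|\le1$ and $\|p_{j+1}-e_\iota\|\le\xi$ for some $\iota$. The address of $c_j^\star$ is $(S,\iota)$.

3. By (F), it chooses the tag and a vector $u_j$ orthogonal to the blocks $X_j$ of queries $1,\dots,j$, with $\|u_j\|\le1$ and $\|u_j-e_{c_j^\star}\|\le\xi$.

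For $j=n$, the address is arbitrary and only step 3 is performed. Terms of index greater than $j$ contribute nothing to either answer to query $j$. The oracle can therefore answer at once, consistently with the final matrix.

Within a period the $p_j$ are orthogonal, so $\sum_j(p_j^\top\omega')^2\le J$. Summing over periods gives $\sigma^2\sum_jv_j^2\le1$ pointwise. Every row of (11) thus has norm at most $2$.

### C. Reading an entry

For each height $\ell$, define
$$
\lambda_\ell=n^{-\zeta}\varrho^{\ell-m},\qquad\eta_\ell=n^{\zeta/4}\big(\varepsilon\sqrt n+\sqrt{\lambda_\ell}\big).
$$
Then $\lambda_\ell\ge2^\ell n^{-1-2\zeta}$, $\eta_\ell\le\eta_{\ell+1}\le2\eta_\ell$ and $\eta_\ell=o(1)$. Let $b_\ell$, $\theta_\ell$ and $\gamma_\ell$ be given by Lemma 4 for $\eta=\eta_\ell$, and set
$$
r_\ell=-\frac{M\lambda_\ell}{\sigma\gamma_\ell}.
$$
A register of height $\ell$ *points to* $(S,\iota)$ if its variables equal $(b_\ell,\ \theta_\ell\sqrt q\,\mathbf 1_S,\ \eta_\ell\sqrt J\,e_\iota)$.

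The function $f-f_0$ is a sum of one contribution per register. A contribution is zero when all the blocks $X_j$ using that register vanish.

**Lemma 6.** *Let node $j$ have height $\ell$. Suppose that its register points to $(S,\iota)$, that $X_j=\tau r_\ell e_c$ with $\tau\in[0,1]$, and that the other blocks using this register vanish. Call the claim at $j$ correct if $(S,\iota)$ is the address of $c_{j-1}^\star$ and $c=c_j^\star$. For small $\varepsilon$, the contribution $\psi(\tau)$ of the register satisfies*
$$
\big|\psi'(\tau)+\lambda_\ell\mathbf 1_{\rm correct}\big|\le\delta\lambda_\ell/2 .
$$

*Proof:* Let $y(\omega)=b_\ell+\theta_\ell\sum_{i\in S}\omega_i$ and $H=\frac12\big(\varphi'(y+\eta_\ell)-\varphi'(y-\eta_\ell)\big)$, so that $|H|\le L\eta_\ell$. Averaging over $\omega'$ gives
$$
\psi'(0)=-\lambda_\ell\,(u_j^\top e_c)\,(p_j^\top e_\iota)\,\mathbb E[\tilde vH]/\gamma_\ell .
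$$
The two inner products lie in $[-1,1]$. They are within $\xi$ of the indicators that $c$ and $\iota$ are the correct ones.

Let $S^\star=S(c_{j-1}^\star)$. The function $H$ depends only on the signs indexed by $S$, and $|S|=|S^\star|$. Hence $\mathbb E[\chi_{S^\star}H]=\gamma_\ell\mathbf 1_{S=S^\star}$, and the last factor is within $L\xi/c_\varphi$ of $\mathbf 1_{S=S^\star}$. The error at $\tau=0$ is thus at most $\delta\lambda_\ell/4$.

Finally, $\mathbb Ev_j^2\le1$ yields
$$
|\psi'(\tau)-\psi'(0)|\le\frac{L\sigma^2r_\ell^2}{M}\le\frac{LM\lambda_\ell^2}{c_\varphi^2\eta_\ell^2}=O(Mn^{-\zeta/2})\lambda_\ell=o(\lambda_\ell).\qquad\square
$$

### D. Construction of the regularizer

A *history* is a sequence of labels $\mathbf c=(c_0,\dots,c_i)$ with $0\le i\le n$ and $c_0=c_0^\star$, such that $S(c_j)=S(c_{j-1})$ whenever $\ell(j)<\ell_0$. The oracle's labels form a history. To each history we attach the *price*
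$$
\pi(\mathbf c)=2\delta\sum_{j\in\mathcal P(i)}\lambda_{\ell(j)}
$$
and a point $x(\mathbf c)$, defined as follows.

- For $j\in\mathcal P(i)$, $X_j=r_{\ell(j)}e_{c_j}$. All other blocks vanish.
- For $j\in\mathcal P(i)$, and for $j=i+1$ if $i<n$, the register of $j$ points to the address of $c_{j-1}$.
- Any other register, of height $\ell$, equals $(b_\ell,\theta_\ell\sqrt q\,\mathbf 1_{S(c_i)},0)$ if $\ell\le\ell_0$, and $(b_\ell,0,0)$ otherwise.

The starting point is $x_0=x(c_0^\star)$.

For each history with $i\ge1$, we define two polygonal routes. Each segment $e$ is an affine map $x_e$ on $[0,1]$, possibly constant, and carries an affine price $\pi_e$. A route starts at the price of its initial history, and the price is continuous along it. Write $\lambda=\lambda_{\ell(i)}$.

The *forward route* goes from $x(c_0,\dots,c_{i-1})$ to $x(c_0,\dots,c_i)$ in three segments.

1. **Read:** move $X_i$ from $0$ to $r_{\ell(i)}e_{c_i}$. The price rises by $(1-\delta)\lambda$.
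2. **Release:** move the blocks of the children of $i$, if any, to $0$. The price falls by $(1-4\delta)\lambda$.
3. **Shift:** move the registers to their final positions. The price falls by $\delta\lambda$.

Let $i^-+1$ be the first node of the subtree rooted at $i$, so that $\mathcal P(i^-)=\mathcal P(i)\setminus\{i\}$. The *backward route* goes from $x(c_0,\dots,c_i)$ to $x(c_0,\dots,c_{i^-})$ in two segments.

1. **Erase:** move $X_i$ to $0$. The price falls by $\delta\lambda$.
2. **Shift:** move the registers to their final positions. The price falls by $\delta\lambda$.

All prices are non-negative. Each route ends at a price no smaller than that of its final history.

Let $B$ be a closed box containing all the segments. Choose $C_0$ such that $f-f_0$ is $(C_0-1)$-Lipschitz on $B$ for every matrix with rows of norm at most $2$. Define
$$
h_0(x)=\min_{e,\ \tau\in[0,1]}\big\{\pi_e(\tau)+C_0\|x-x_e(\tau)\|\big\},
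$$
and set $h=h_0-f_0$ on $B$ and $h=+\infty$ elsewhere.

The function $h_0$ is a minimum of finitely many finite convex functions, and $f_0$ has a Lipschitz gradient. Hence $h$ is DC. It is also lower semi-continuous, bounded below and independent of the hidden vectors.

For each segment, let $\phi_e(\tau)=\pi_e(\tau)+(f-f_0)(x_e(\tau))$. By construction,
$$
F(x_e(\tau))\le\phi_e(\tau).
\tag{12}
$$

**Lemma 7.** *Each of the five segments above has length $o(\lambda/\varepsilon)$. Each either descends, meaning $\phi_e'\le-\delta\lambda/2$ throughout, or ascends, meaning $\phi_e'\ge\delta\lambda/2$ throughout. Releases and shifts always descend. A read descends if and only if the claim at $i$ is correct. An erase descends if and only if that claim is incorrect.*

*Proof:* Let $\ell=\ell(i)$. The statements on the slopes of reads and erases follow from Lemma 6. A shift moves only registers whose blocks vanish, so $f-f_0$ is constant along it. Along a release, $f-f_0$ increases at rate at most
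$$
2(1+\delta/2)\lambda/\varrho\le(1-9\delta/2)\lambda .
$$
This proves the statements on slopes.

For the lengths of reads, releases and erases, note that
$$
|r_\ell|=O\big(M\lambda_\ell\sqrt n/\eta_\ell\big)=O(Mn^{-\zeta/4})\,\lambda_\ell/\varepsilon .
$$

A shift moves at most $M$ registers, all of height at most $\ell+1$. Their $s$-parts move by $O(\eta_\ell\sqrt J)$, and (10) gives
$$
\frac{\varepsilon\eta_\ell\sqrt J}{\lambda_\ell}
=O\Big(n^{\zeta/4}\big(\varepsilon^2n^{(3+\mu)/2+2\zeta}+\varepsilon n^{(1+\mu)/2+\zeta}\big)\Big)=O(n^{-2\zeta}).
\tag{13}
$$
If $\ell<\ell_0$, these registers have height at most $\ell_0$ and $S(c_{i^-})=\dots=S(c_i)$, so their $t$-parts do not move.

If $\ell\ge\ell_0$, the $t$-parts move by $O(\theta_\ell\sqrt q)$. This is zero in case (Q). In case (C), $\theta_\ell=\eta_\ell$, and (13) gives $\varepsilon\theta_\ell\sqrt q/\lambda_\ell=O(n^{-3\zeta/2})$. In case (S), $\theta_\ell=O(1)$ and $\lambda_\ell=\Omega(n^{-4/5-2\zeta})$, so (10) gives the same bound. Since $M=O(\log n)$, the lemma follows. $\square$

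### E. Proof of Theorem 2

We first bound the initial gap. By (12), $F(x_0)\le0$. By the choice of $C_0$, we have $\inf F\ge\min_{e,\tau}\phi_e(\tau)$. Prices are non-negative, and by Lemma 6 a register of height $\ell$ contributes at least $-2\lambda_\ell$. Hence
$$
F(x_0)-\inf F\le4\sum_\ell\lambda_\ell\le8n^{-\zeta}\le1
$$
for small $\varepsilon$.

Now let $x$ be $\varepsilon$-stationary. Call a pair $(e,\tau)$ *active* if it attains the minimum defining $h_0(x)$. An active pair has $x_e(\tau)=x$, since otherwise moving toward $x_e(\tau)$ would decrease $F$ at rate at least $1>\varepsilon$. Thus $F(x)=\phi_e(\tau)$ for every active pair.

By (12) and Lemma 7, a descending segment can be active only at $\tau=1$, and an ascending segment only at $\tau=0$. Indeed, in any other case $F$ would decrease from $x$ at a rate greater than $\varepsilon$. If the segment is constant, we would instead get $F(x)<F(x)$.

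Take an active pair. If its segment descends, it is the last of its route, because the following segment would descend and be active at $\tau=0$. If it ascends, it is a read or an erase, so it is the first of its route. In both cases, there is a history $\mathbf c=(c_0,\dots,c_i)$ such that
$$
x=x(\mathbf c)\qquad\text{and}\qquad h_0(x)\ge\pi(\mathbf c).
$$
The first segment of every route leaving $\mathbf c$ is then active at $\tau=0$. All these segments must therefore ascend.

If $i\ge1$, the erase leaving $\mathbf c$ ascends, so $c_i=c_i^\star$. For $i=0$ this equality holds by definition. Suppose that $i<n$. Then $(c_0,\dots,c_i,c_{i+1}^\star)$ is a history, and its claim at $i+1$ is correct. The corresponding read descends, which is a contradiction.

Hence $i=n$ and $X_n=r_me_{c_n^\star}$. Every $\varepsilon$-stationary point thus satisfies $u_n^\top X_n\ne0$. The oracle chose $u_n$ orthogonal to the block $X_n$ of the output, so the output is not $\varepsilon$-stationary. $\square$
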